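# The Worst-Case LQR Cost of Patterned Policies on Homogeneous Networks Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback law for identical agents can be designed on a small clique and then reused on any network of bounded degree. This paper asks for the best LQR guarantee per agent that holds on all such networks. For every degree bound of at least three, we prove that no algorithm approximates this guarantee within additive error one, given rational agent data of unrestricted dimension. This holds for the clique-optimal gain extended through the graph Laplacian, and for prescribed gains in adjacency form, even when every closed loop is deadbeat. If the self-gain may also depend linearly on the degree, no constant-factor approximation exists. The main step is a theorem on graph spectra: it is undecidable whether a rational polynomial $p$ in one variable satisfies $\sum_i p(\lambda_i)\le0$ for the eigenvalues of every finite graph. The proof reduces from the undecidability theorem of Bowen, Chapman and Vidick. It also yields a unimodular random graph whose spectral moments cannot be approximated by those of finite graphs.

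**Index Terms.** Structured control, networked control systems, graph spectra, undecidability.

## I. Introduction

Large networks of identical agents are often controlled by repeating one local rule. The rule is computed on a small model, and a margin argument shows that it stabilizes the whole network [2]–[4]. The D2SPI algorithm of Alemzadeh, Talebi and Mesbahi [1] does this from data. It learns the optimal gain on a clique with $\Delta+1$ agents and extracts two matrices that stabilize every network of maximum degree $\Delta$.

Performance has been harder to transfer than stability. The suboptimality bound in [1] involves the cost matrix and the centralized LQR gain of the entire network. One would prefer a tight guarantee that, like the controller, depends only on the agent and on $\Delta$. Larger test networks, or stronger matrix inequalities, might be expected to provide one.

We show that they cannot. The tight guarantee is uncomputable, even for deadbeat closed loops that decouple into one small system per graph eigenvalue. The obstruction lies in the set of eigenvalue distributions that finite graphs can have.

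The problem and earlier work are described in §II. The reduction is constructed in §III, and the results are stated in §IV. Examples and conclusions follow in §V and §VI. Proofs are in the appendices.

**Notation.** Graphs are finite and simple unless stated otherwise. A graph $\mathcal G$ has $N$ vertices, edge set $\mathcal E$, neighbor sets $\mathcal N_i$, adjacency matrix $\mathcal A$, degree matrix $\mathcal D$ and Laplacian $\mathcal L=\mathcal D-\mathcal A$. The letter $H$ stands for a fixed choice of $\mathcal A$ or $\mathcal L$. The class of graphs of maximum degree at most $\Delta$ is $\mathfrak G_\Delta$. An *$m$-lift* of a graph replaces each vertex by a fiber of $m$ vertices and each edge by a perfect matching between fibers. An *involution* satisfies $X^2=I$. Operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

## II. Problem Setup

As in [1], each vertex carries an agent $x_{i,t+1}=Ax_{i,t}+Bu_{i,t}$, with $(A,B)$ controllable. The network cost is

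$$\sum_{t\ge0}\hat x_t^\top(I\otimes Q_1+\mathcal L\otimes Q_2)\hat x_t+\hat u_t^\top(I\otimes R)\hat u_t,$$

where $Q_1\succ0$, $Q_2\succeq0$ and $R\succ0$. A stabilizing gain with cost matrix $\hat P$ has *cost per agent* $J(\mathcal G)=\operatorname{Tr}\hat P/N$. Its *gap per agent* is $J(\mathcal G)$ minus the infimum of this cost over all stabilizing gains with the sparsity pattern of $\mathcal G$.

A *patterned policy* is a rule

$$u_i=Kx_i+\sum_{j\in\mathcal N_i}(Lx_j+L'x_i).\tag{1}$$

It is in *adjacency form* if $L'=0$, as is the final policy of D2SPI. It is in *Laplacian form* if $L'=-L$.

One such policy is determined by the agent data alone. Put $d=\Delta+1$, and let $K_\lambda$ be the LQR gain for $(A,B,Q_1+\lambda Q_2,R)$. The *clique policy* is

$$\hat K=I\otimes K_0+\mathcal L\otimes(K_d-K_0)/d.\tag{2}$$

It is the unique policy in Laplacian form that is optimal on the clique with $d$ vertices.

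For a policy that stabilizes all of $\mathfrak G_\Delta$, the tight guarantee is

$$W_\Delta=\sup_{\mathcal G\in\mathfrak G_\Delta}J(\mathcal G).$$

Restricting to connected graphs does not change it, since $J$ is an average over components. Three features of this quantity matter below.

1. Each $J(\mathcal G)$ comes from a Lyapunov equation. Enumerating graphs therefore approaches $W_\Delta$ from below, but supplies no stopping rule.
2. In Laplacian form, $J(\mathcal G)$ is the average of a known function over the eigenvalues of $\mathcal L$. Its maximum on $[0,2\Delta]$ bounds $W_\Delta$, but ignores which distributions occur.
3. The spectrum supplies only one number for each walk length and does not determine local structure. Undecidability results for labelled neighborhoods therefore do not apply directly.

### A. Structure of the Problem and Approach

1. A Turing machine is converted into a cubic graph, the *template*, and a score that counts prescribed cycles in its lifts. A positive score is possible exactly when the machine halts.
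2. The template edges are replaced by long paths of distinct lengths. The lengths take the place of labels.
3. Spectral inequalities force an arbitrary graph to resemble a subdivided lift, and the score is then read from the spectrum. This is the main technical step.
4. The resulting polynomial is realized, approximately and up to a shift and scaling, as an LQR cost.

### B. Related Literature

Modal decomposition of identical agents underlies [2]–[4], and the clique design originates with Borrelli and Keviczky [3]. The works [5], [6] study the performance lost by limiting the communication radius. The conservatism of distributed stability certificates is examined in [7].

Known complexity barriers in control include NP-hardness of bounded-gain decentralized stabilization [8] and of unrestricted static output feedback [9], [10]. These problems remain decidable. Boundedness of matrix products is undecidable [11], although the joint spectral radius can be approximated to any accuracy. For $W_\Delta$, approximation itself is impossible.

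Exact inequalities are undecidable for homomorphism densities [12] and for neighborhood statistics of sparse graphs [13]. Building on MIP\*=RE [14], the papers [15], [16] established undecidability with a gap and refuted the Aldous–Lyons conjecture [17]. We use the main theorem of [16] as a black box. To our knowledge, undecidability was not known for the eigenvalue distribution of a single unlabelled graph.

Several tools are borrowed. Recovering a metric graph from independent edge lengths is an idea of Gutkin and Smilansky [18]. Here the lengths repeat, and the graph under examination is not assumed to have any special form. Our determinant identity is a weighted Ihara–Bass formula [19]. We also use Connes' level-set argument [20] and Lück's bound on small eigenvalues of integer matrices [21].

## III. Main Construction

**Definition 1.** A *score* on a graph $T$ is a function of its $m$-lifts of the form

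$$\Gamma(\tilde T)=\gamma_0m+\sum_C\gamma_C\operatorname{fix}(C).$$

The coefficients are rational, $C$ ranges over simple cycles of $T$, and $\operatorname{fix}(C)$ counts the cycles of $\tilde T$ that project bijectively onto $C$. The empty lift has score zero.

> **Algorithm 1: From a Turing machine to a control problem**
> 1. Compute the matrix relations of Lemma 1.
> 2. Build a template and a score (Proposition 1).
> 3. Assign the lengths (3) and compute a polynomial that reads the score (Proposition 2).
> 4. Add penalties for degrees outside $\{2,3\}$ (Theorem 1).
> 5. Realize the polynomial as a cost (Theorem 2).

*1) The template.* Take integers $g\ge1$ and $h\ge3$, and the alphabet $\{*,0,1,\dots,g\}$. Arrange $h$ nodes in a ring, with one edge $(i,a)$ from node $i$ to the next for each letter $a$. Replace each node by a cycle, its *hub*, with one vertex per incident edge.

The resulting graph $T$ is simple, connected, cubic and triangle-free, and has at least 18 vertices. Mark one edge of each hub as *spare*. Each word $w$ of length $h$ determines a simple cycle $C_w$ that uses the edges $(i,w_i)$ and avoids spare edges.

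*2) The model graphs.* Let $T$ have $s$ vertices, and number its edges $e=1,\dots,3s/2$. Set

$$q=2s+1,\quad \ell_-=q(s+1)^{3s/2+1},\quad \ell_e=\ell_-+q(s+1)^e,\quad \ell_+=\ell_-+\frac{\ell_-}{s+1}.\tag{3}$$

The *model* of a lift replaces every edge above $e$ by a path of length $\ell_e$. These lengths are multiples of $q$ in $(\ell_-,\ell_+]$. A sum of at most $s$ of them determines its summands, by expansion in base $s+1$. Moreover,

$$2\ell_++4<3\ell_-,\qquad s\ell_++2s<(s+1)\ell_-.\tag{4}$$

The model of an $m$-lift has $mN_0$ vertices, where $N_0=s+\sum_e(\ell_e-1)$.

## IV. Computability Analysis

We first state what the two parts of the construction achieve.

**Proposition 1.** *From a Turing machine one can compute a template and a score with the following properties. If the machine halts, there are arbitrarily large connected $m$-lifts with $\Gamma=m$. Otherwise, $\Gamma\le0$ for every lift.*

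**Proposition 2.** *Given a template, a score and a choice of $H$, one can compute $p_1\in\mathbb Q[x]$ such that:*

*(a) $\operatorname{Tr}p_1(H)=\Gamma(\tilde T)$ on the model of each lift $\tilde T$;*

*(b) every graph with degrees in $\{2,3\}$ satisfies $\operatorname{Tr}p_1(H)\le\Gamma(\tilde T)$ for some, possibly empty, lift $\tilde T$.*

Together they give the spectral theorem.

**Theorem 1.** *For either choice of $H$, an algorithm maps each Turing machine to a polynomial $p\in\mathbb Q[x]$ such that:*

*(a) if the machine halts, there are arbitrarily large connected graphs of maximum degree three with $\operatorname{Tr}p(H)\ge N$;*

*(b) if it does not halt, $\operatorname{Tr}p(H)\le0$ for every finite graph.*

Part (b) has no degree restriction. We now return to control. In the next two theorems all data are rational, and the state dimension is part of the input.

**Theorem 2.** *Fix $\Delta\ge3$. No algorithm approximates $W_\Delta$ within additive error one in either of these settings:*

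*(a) the input is $(A,B,Q_1,Q_2,R)$, and the policy is the clique policy (2);*

*(b) the input also specifies a policy in adjacency form.*

*The same holds for the supremum of the gap per agent over $\mathfrak G_\Delta$. These statements remain true under the promise that $B=R=I$ and the closed loop is nilpotent on every graph.*

With the third matrix in (1), even rough estimates become impossible.

**Theorem 3.** *Fix $\Delta\ge3$ and $\alpha>1$. No algorithm, given the agent data and a policy (1), approximates $W_\Delta$ within a factor $\alpha$. This holds under the same promise.*

**Corollary 1.** *In each setting of Theorem 2:*

*(a) no computable function of the input bounds the size of the smallest graph in $\mathfrak G_\Delta$ with $J\ge W_\Delta-1$;*

*(b) for any algorithm that enumerates valid rational upper bounds on $W_\Delta$, there is an input on which all its bounds exceed $W_\Delta+1$.*

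*In the setting of Theorem 3, the same holds with $W_\Delta/\alpha$ and $\alpha W_\Delta$, respectively.*

Part (a) rules out test networks of computable size. Part (b) covers every effective hierarchy of Lyapunov, dissipativity or sum-of-squares certificates.

Theorem 1 also shows that the Aldous–Lyons conjecture fails already at the level of spectra.

**Corollary 2.** *There are a unimodular random rooted graph of maximum degree at most three, with expected adjacency spectral measure $\mu$, and a polynomial $p$, such that $\int p\,d\mu\ge1$ while $\operatorname{Tr}p(\mathcal A)\le0$ for every finite graph.*

**Remark 1.** D2SPI attenuates its cooperative gain by a stability margin before deployment. Theorem 2(b) covers the class of policies having its form, but we do not claim that the hard policies are outputs of D2SPI. Theorem 2(a) concerns the unattenuated clique optimum. The relative gap in Theorem 2 depends on the instance, so that theorem does not exclude constant-factor approximation.

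## V. Illustrative Examples

### A. A Spectral Inequality That Constrains Degrees

Let $d_v$ be the degree of $v$. Counting closed walks gives

$$\tfrac12\operatorname{Tr}(\mathcal A^4-9\mathcal A^2+12I)=\sum_v(d_v-2)(d_v-3)+4\,\#\{4\text{-cycles}\},$$

$$\operatorname{Tr}(\mathcal L^2-6\mathcal L+6I)=\sum_v(d_v-2)(d_v-3).\tag{5}$$

Both polynomials are negative at $x=2$, yet both traces are nonnegative because degrees are integers. A test applied separately to each mode misses these inequalities.

### B. A Cost That Is Invisible on the Clique

Take $\Delta=3$, $B=R=I_2$ and $A=\omega e_2e_1^\top$, with $\omega$ large. Choose $Q_1,Q_2$ so that the Riccati solutions at $\lambda=0$ and $\lambda=4$ are $\operatorname{diag}(2\omega^2,1)$ and $\operatorname{diag}(4\omega^2,1+\omega^2)$.

With $\theta=\lambda/4$, the clique policy has modal cost $\omega^4\theta(1-\theta)^2/4+O(\omega^2)$. Hence $J=O(\omega^2)$ on the clique, while $J=\omega^4/64+O(\omega^2)$ on a single edge. The proof of Theorem 2(a) multiplies the leading term by the square of an arbitrary polynomial.

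## VI. Concluding Remarks

For homogeneous networks, a small design problem can guarantee stability at every size. The corresponding tight LQR guarantee cannot be computed in general, even at degree three. Computable guarantees must therefore be conservative, or must restrict the agents, policies or graphs. We leave open the cases of regular graphs and of fixed state dimension, as well as constant-factor approximation for two-matrix policies.

## Appendix A. Analysis and Proofs

All implied constants below are computable from the data of the reduction. They do not depend on the graph, on the size of the matrices being tested, or on the parameter $\omega$.

### A. The Underlying Undecidable Problem

A *game* has finitely many questions $x$, binary answer strings of a prescribed length for each question, a distribution on pairs of questions, and a set of rejected quadruples $(x,y,a,b)$. A *synchronous strategy* assigns to each question a family of commuting Hermitian involutions $X_{x,i}$, on a common finite-dimensional space. Put

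$$P^x_a=\prod_i\tfrac12\big(I+(-1)^{a_i}X_{x,i}\big).$$

The strategy answers $(a,b)$ to $(x,y)$ with probability equal to the normalized trace of $P_a^xP_b^y$.

**Fact** ([16, Theorem 1.1]). *A game can be computed from each Turing machine so that the following holds. If the machine does not halt, every synchronous strategy is rejected with probability at least $1/2$. If it halts, some strategy is never rejected and has this form: the $X_{x,i}$ are involutive permutation matrices, commuting for each $x$ and commuting with a fixed-point-free involutive permutation $X_0$, restricted to the range of $E=(I-X_0)/2$.*

**Lemma 1.** *From the machine one can compute a finite set $\Phi$ of rational noncommutative polynomials in $X_1,\dots,X_g$, and a rational $c_\kappa>0$ for each integer $\kappa\ge1$, such that:*

*(a) if the machine halts, there are involutive permutation matrices $X_0,\dots,X_g$, with $X_0$ fixed-point-free and commuting with the others, such that $\varphi(X)E=0$ for all $\varphi\in\Phi$;*

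*(b) otherwise, $\sum_{\varphi\in\Phi}\|\varphi(X)\|_F^2\ge c_\kappa m$ for every tuple of real symmetric $m\times m$ matrices of norm at most $\kappa$.*

*Proof.* The variables are the $X_{x,i}$. Let $\Phi$ consist of all $X_{x,i}^2-I$, all commutators $[X_{x,i},X_{x,j}]$, and all products $P^x_aP^y_b$ for rejected quadruples whose questions have positive probability. A product of two orthogonal projections vanishes if its trace does. This gives (a).

For (b), write $\|\cdot\|_2=\|\cdot\|_F/\sqrt m$, and suppose every relation has 2-norm at most $\varepsilon$. Fix a question and round its matrices in order. Suppose $X_1',\dots,X'_{k-1}$ are commuting symmetric involutions within $O(\varepsilon)$ of the originals. Average the conjugates of $X_k$ over the group they generate. The average $Y$ is symmetric, commutes with that group, has norm at most $\kappa$, and satisfies $\|Y-X_k\|_2=O(\varepsilon)$.

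Set $X_k'=\operatorname{sign}Y$, with $\operatorname{sign}0=1$. Since $|\operatorname{sign}y-y|\le|y^2-1|$, we have $\|X_k'-X_k\|_2=O(\varepsilon)$. The rounded matrices form a strategy. Each rejected answer pair has probability $\|P_a^x(X')P_b^y(X')\|_2^2=O(\varepsilon^2)$. The Fact now gives a computable positive lower bound on $\varepsilon$. ∎

### B. Technical Observations and Main Proofs

Consider a graph with degrees in $\{2,3\}$. Vertices of degree three are *branch vertices*. A *strand* is a path from a branch vertex to a branch vertex whose interior vertices have degree two. It is a *loop* if its ends coincide. A *circle* is a component that is a cycle. Every edge lies in exactly one strand or circle. There are $2(|\mathcal E|-N)$ branch vertices and $S=3(|\mathcal E|-N)$ strands.

Define formal power series $t,r$ and an integer $\nu$ as follows. In both cases $r=t-1=\pm z^\nu+\cdots$.

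| $H$ | $t$ | $r$ | $\nu$ |
|---|---|---|---|
| $\mathcal A$ | $(1-z^2)/(1-2z^2)$ | $z^2/(1-2z^2)$ | 2 |
| $\mathcal L$ | $(1+z)/(1+2z)$ | $-z/(1+2z)$ | 1 |

A closed walk $(v_j)_{j\in\mathbb Z/k}$ *reflects* at $j$ if $v_{j-1}=v_{j+1}$, and *passes* otherwise. Its weight is $z^k/k$ times one factor for each $j$. At a branch vertex the factor is $t$ for a pass and $r$ for a reflection. At a vertex of degree two it is $1$ for a pass and $0$ for a reflection. Let $Z(z)$ be the total weight of all closed walks.

**Lemma 2.** *For each $k$ one can compute $\pi_k\in\mathbb Q[x]$ such that the coefficient $[z^k]Z$ equals $\operatorname{Tr}\pi_k(H)$ on all graphs with degrees in $\{2,3\}$.*

The proof is in Appendix B.

#### 1) Proof of Proposition 1

For involutive $m\times m$ permutation matrices $X_0,\dots,X_g$, put $E=(I-X_0)/2$ and

$$\gamma(X)=2\operatorname{Tr}E-\frac2{c_1}\sum_{\varphi\in\Phi}\|\varphi(EX_1E,\dots,EX_gE)E\|_F^2.$$

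If the machine does not halt, Lemma 1(b) on the range of $E$ gives $\gamma(X)\le0$. If it halts, Lemma 1(a) gives a tuple with $\gamma(X)=m$.

Expand $\gamma(X)=\sum_w\gamma_w\operatorname{Tr}w(X)$. Using $X_*=I$, pad all words to a common length $h\ge3$, and take the template of §III. Define

$$\delta=\sum_w{}'\big(m-\operatorname{fix}(C_w)\big),\qquad \Gamma=\sum_w\gamma_w\operatorname{fix}(C_w)-10h\delta\sum_w|\gamma_w|.$$

The primed sum runs over words with the same letter in two positions and $*$ elsewhere. It includes the word consisting only of $*$.

The nonspare hub edges and the edges $(i,*)$ with $i<h$ form a spanning tree. Given a lift, label its fibers so that these edges carry the identity. If $(i,a)$ carries the permutation $\sigma_{i,a}$, then

$$\operatorname{fix}(C_w)=\operatorname{Tr}(\sigma_{1,w_1}\cdots\sigma_{h,w_h}).$$

Measure distance between permutations by the number of points where they differ. Then $\sigma_{h,*}$ is within $\delta$ of $I$, so $\sigma_{i,a}\sigma_{j,a}$ is within $2\delta$ of $I$ whenever $i\ne j$. Using a third index, $\sigma_{i,a}$ is within $4\delta$ of $\sigma_{1,a}$. Hence $\sigma_{1,a}^2$ is within $6\delta$ of $I$.

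Let $X_a$ agree with $\sigma_{1,a}$ on its cycles of length at most two, and fix all other points. This is an involution within $10\delta$ of every $\sigma_{i,a}$, and $X_*=I$. Thus $\Gamma\le\gamma(X)$, which proves the nonhalting case.

In the halting case, take a direct sum of arbitrarily many copies of the tuple in Lemma 1(a), and set $\sigma_{i,a}=X_a$. Put an $m$-cycle on each spare edge. The lift is connected, $\delta=0$, and $\Gamma=m$. ∎

#### 2) Proof of Proposition 2

All graphs in this proof have degrees in $\{2,3\}$. Call a graph parameter $b$ *negligible* if we can compute $\pi\in\mathbb Q[x]$ such that $|b|\le\operatorname{Tr}\pi(H)$ on all these graphs and $\operatorname{Tr}\pi(H)=0$ on all models. Call a parameter *audible* if it is the sum of a negligible parameter and the trace of a computable rational polynomial in $H$.

The parameters $N$, $|\mathcal E|$, $S$ and the coefficients of $Z$ are audible. We use three rules.

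- **(R1)** Both classes are closed under rational linear combinations.
- **(R2)** Suppose $f$ is audible and vanishes on models. If $0\le b\le f+b'$ with $b'$ negligible, then $b$ is negligible.
- **(R3)** The number of walks of bounded length that meet a negligible set of vertices is negligible.

For (R2), add the polynomial representing $f$ to those bounding the two errors. Rule (R3) follows from the degree bound. Let $n_\ell$ count the strands of length $\ell$.

**Step 1: Short cycles and strands.** We show by induction on $k<2\ell_-+2\nu$ that $k$-cycles, and nonloop strands with $2\ell+2\nu=k$, are negligible in number.

A walk contributes to $[z^k]Z$ only if its length plus $\nu$ times its number of reflections is at most $k$. If its support contains a cycle, then either that cycle is shorter than $k$ or the walk goes once around a $k$-cycle.

If the support is a tree, the walk traverses whole strands, each at least twice, and reflects at least twice. Then either it contains a strand with $2\ell+2\nu<k$, or it is one round trip along a strand with $2\ell+2\nu=k$.

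By induction and (R3), up to a negligible term,

$$[z^k]Z=2\,\#\{k\text{-cycles}\}+\#\{\text{nonloop strands of length }k/2-\nu\}.$$

This vanishes on models, so (R2) completes the induction. In particular, cycles shorter than $2\ell_-$ and strands shorter than $\ell_-$ are negligible.

**Step 2: The strand lengths.** We show that circles and strands longer than $\ell_+$ are negligible, and that $n_\ell$ is audible for $\ell\le\ell_+$.

Discard the walks that meet the objects of Step 1. A remaining walk of nonzero weight and length below $3\ell_-$ is either a round trip on one strand, or one circuit of a circle, a loop or a pair of parallel strands. Therefore, modulo $z^{3\ell_-}$ and up to negligible coefficients,

$$Z=\sum_{\ell\ge\ell_-}n_\ell z^{2\ell}r^2+2\sum_Cz^{|C|}t^{a(C)}.\tag{6}$$

Here $C$ ranges over cycles with $2\ell_-\le|C|<3\ell_-$ and with $a(C)\le2$ branch vertices. An even cycle can imitate a round trip, so the two sums must be separated.

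*The Laplacian case.* Multiplying (6) by $(1+2z)^2$ gives

$$\sum_\ell n_\ell z^{2\ell+2}+2\sum_Cz^{|C|}(1+z)^{a(C)}(1+2z)^{2-a(C)}.$$

The odd coefficients involve only cycles and vanish on models. A $k$-cycle contributes positively to both $z^k$ and $z^{k+1}$. By (R2), the cycles of length at most $3\ell_--2$ in this sum are negligible.

By (4), the even coefficients now show that $n_\ell$ is audible for $\ell\le\ell_+$. The parameter $|\mathcal E|-\sum_{\ell\le\ell_+}\ell n_\ell$ is then audible and vanishes on models. It bounds the number of circles and longer strands, so (R2) applies.

*The adjacency case.* Put $y=z^2$. The even part of (6), multiplied by $(1-2y)^2$, is

$$\sum_\ell n_\ell y^{\ell+2}+2\sum_j\sum_{|C|=2j}y^j(1-y)^{a(C)}(1-2y)^{2-a(C)}.\tag{7}$$

For $f:\mathbb Z\to\mathbb Z$, let $\langle f\rangle$ be the sum over $\ell\le\ell_+$ of $f(\ell)$ times the coefficient of $y^{\ell+2}$ in (7). By (4), it is audible.

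First take $f(\ell)=\max(\ell_+-\ell,0)$. A cycle of length $2j$ contributes twice the following amount:

$$\begin{aligned}
f(j-2)-2f(j-1)+f(j)&\ge0 &&(a=2),\\
f(j-2)-3f(j-1)+2f(j)&\ge-1&&(a=1),\\
f(j-2)-4f(j-1)+4f(j)&\ge-4&&(a=0).
\end{aligned}$$

Consider $\langle f\rangle+|\mathcal E|-\ell_+S$, which is audible and vanishes on models. Up to a negligible total, each strand contributes $\max(\ell-\ell_+,0)$ and each circle contributes its length. The cycle terms subtract at most $2$ per loop and $8$ per circle occurring in (7).

Those loops and circles have length at least $2\ell_-\ge\ell_++9$. Hence every circle and every strand longer than $\ell_+$ contributes at least one. By (R2), they are negligible.

Up to negligible terms, the cycles left in (7) are pairs of parallel strands with lengths in $[\ell_-,\ell_+]$. In particular, $j\le\ell_+$. Let $\psi$ be the $q$-periodic function with $\psi(x)=x(q-x)$ for $0\le x\le q$, and now take

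$$f(\ell)=2\psi(\ell)+\psi(\ell+1)-(q-1).$$

This vanishes on multiples of $q$ and is at least $q-1$ elsewhere. The second difference of $\psi$ is $2(q-1)$ at multiples of $q$ and $-2$ elsewhere. So $f(j-2)-2f(j-1)+f(j)$ is always at least $-6$, and is positive when $q\mid j$.

If two parallel strands have lengths divisible by $q$ and total length $2j$, then $q\mid j$, because $q$ is odd. Each strand belongs to at most two parallel pairs. Thus, up to a negligible term,

$$\langle f\rangle\ge(q-25)\sum_{q\nmid\ell}n_\ell+\#\{\text{pairs in (7) with both lengths divisible by }q\}.$$

The left side vanishes on models, and $q\ge37$. By (R2), all cycles in (7) are negligible. Its coefficients now show that $n_\ell$ is audible for $\ell\le\ell_+$.

In both cases, give a strand of length $\ell_e$ the *color* $e$. A further use of (R2) shows that uncolored strands are negligible. So are loops, since each is shorter than $2\ell_-$ or longer than $\ell_+$.

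**Step 3: Colored walks.** Let $\mathbf m$ be a multiset of $j\le s$ colors, with total length $\ell(\mathbf m)$. Let $n(\mathbf m,b)$ count closed sequences of strand traversals with these colors, a marked first traversal, and $b$ reflections. By (4) and (R3), through degree $s\ell_++2s$ and up to negligible coefficients,

$$Z=\sum_{\mathbf m,b}\frac{n(\mathbf m,b)}{j}\,z^{\ell(\mathbf m)}t^{j-b}r^b.$$

The leading exponents $\ell(\mathbf m)+\nu b$ are distinct. Indeed, $\ell(\mathbf m)$ is a multiple of $q>\nu b$ and determines $\mathbf m$. Induction on the exponent shows that every $n(\mathbf m,b)$ is audible.

**Step 4: Recovering a lift.** Suppose two strands meet at a vertex and their colors $e,f$ are equal or are nonadjacent in $T$. Going out and back along each gives a sequence counted by $n(2e+2f,2)$. This count vanishes on models and is therefore negligible.

Outside a negligible set, then, a branch vertex has three distinct, pairwise adjacent colors. Since $T$ has no triangles, these are the edges at one vertex of $T$. Call that vertex its *type*.

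Suppose a strand of color $e$ has the same type $u$ at both ends. Choose another edge $f$ at $u$. Traversing the strand in both directions, with a round trip on an $f$-strand at each end, gives a sequence counted by $n(2e+4f,2)$. In a model, the colors $e,f$ form disjoint two-strand paths, on which six traversals require at least three reflections. This count is therefore negligible too.

Call a strand *proper* if its color is an edge $uv$ and its ends have types $u$ and $v$. We have shown that the number $\beta$ of improper strands is negligible. The proper strands of color $uv$ match the vertices of types $u$ and $v$, apart from $O(\beta)$ vertices. Since $T$ is connected, all type classes have equal size up to $O(\beta)$.

Add $O(\beta)$ vertices and edges to complete these matchings to an $m$-lift $\tilde T$. For a model, this returns the original lift. For every simple cycle $C$ of $T$,

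$$m=\frac{2(|\mathcal E|-N)}s+O(\beta),\qquad \operatorname{fix}(C)=\frac{n(C,0)}{2|C|}+O(\beta).$$

Hence $\Gamma(\tilde T)$ is audible. We obtain polynomials with $|\Gamma(\tilde T)-\operatorname{Tr}p_0(H)|\le\operatorname{Tr}\pi(H)$, where the right side vanishes on models. Take $p_1=p_0-\pi$. ∎

#### 3) Proof of Theorem 1

Put $p_2=2N_0p_1$. If the machine halts, $\operatorname{Tr}p_2(H)=2N$ on arbitrarily large connected models. Otherwise, $\operatorname{Tr}p_2(H)\le0$ on all graphs with degrees in $\{2,3\}$.

Let $\rho=3$ for $H=\mathcal A$ and $\rho=6$ for $H=\mathcal L$. Let $\bar p$ agree with $p_2$ on $[-\rho,\rho]$ and extend it continuously by constants. Then $\bar p$ is Lipschitz.

For an arbitrary graph, put $\beta=\sum_v(d_v-2)(d_v-3)$. Delete all edges at vertices of degree at least four. There are at most $2\beta$ of them. Then attach a new triangle at each vertex of degree at most one. This takes $O(\beta)$ changes and produces a graph with degrees in $\{2,3\}$, whose spectrum lies in $[-\rho,\rho]$.

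Each edge change perturbs $H$ by a matrix of trace norm two. By Lidskii's inequality [22], the total displacement of the ordered eigenvalues is at most that norm. Adding an isolated vertex adds the eigenvalue zero. In the nonhalting case we conclude that $\operatorname{Tr}\bar p(H)\le C\beta$, for a computable integer $C$.

By (5), there is a polynomial $\pi$ with $\beta\le\operatorname{Tr}\pi(H)$ on all graphs and $\operatorname{Tr}\pi(H)=0$ on models. Choose $k$ so large that $(10x/9\rho)^{2k}\ge p_2(x)-\bar p(x)$ on $\mathbb R$, and set

$$p(x)=p_2(x)-C\pi(x)-\left(\frac{10x}{9\rho}\right)^{2k}.$$

This proves (b). On a model, give branch vertices weight $5/3$ and all other vertices weight one. Weighted absolute row sums give

$$\|\mathcal A\|\le8/3,\qquad\|\mathcal L\|\le24/5.\tag{8}$$

Both bounds are below $9\rho/10$, so the last term of $p$ subtracts at most $N$ from the trace. This proves (a). ∎

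#### 4) Proof of Theorem 2

*A realization.* Let $f(\mathcal A,\mathcal D)$ be a rational noncommutative polynomial. Write it as $\sum_jc_jS_{j,k}\cdots S_{j,1}$, with each factor in $\{I,\mathcal A,\mathcal D\}$. Take $A=Q_2=0$ and $B=Q_1=R=I$.

Give each agent a source coordinate, a sink coordinate, and coordinates $(j,i)$ for $0\le i\le k$. Stacking each coordinate over the agents, prescribe the closed loop

$$x_{\rm src}^+=0,\quad x_{j,0}^+=\omega x_{\rm src},\quad x_{j,i}^+=S_{j,i}x_{j,i-1},\quad x_{\rm sink}^+=\omega\sum_jc_jx_{j,k}.$$

This is a policy (1), nilpotent on every graph. It is in adjacency form if $f$ does not involve $\mathcal D$.

Since $\hat u_t=\hat x_{t+1}$, we have $\operatorname{Tr}\hat P=\|I\|_F^2+2\sum_{t\ge1}\|\hat K^t\|_F^2$. The source-to-sink block of $\hat K^{k+2}$ is $\omega^2f(\mathcal A,\mathcal D)$. All other blocks of all powers have norm $O(\omega)$ on $\mathfrak G_\Delta$. Therefore

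$$J(\mathcal G)=2\omega^4\|f(\mathcal A,\mathcal D)\|_F^2/N+O(\omega^2).\tag{9}$$

*Part (b).* Take the adjacency polynomial $p$ of Theorem 1. Choose an integer $c$ with $c+p\ge1$ on $[-\Delta,\Delta]$, and compute $f\in\mathbb Q[x]$ with $|f^2-c-p|\le1/8$ there.

For a computably large integer $\omega$, (9) shows that $W_\Delta/(2\omega^4)$ is at least $c+3/4$ if the machine halts, and at most $c+1/4$ otherwise. An approximation within one would decide halting. The optimal gain is zero and costs $O(1)$ per agent, so the same argument applies to the gap.

*Part (a).* Put $\theta=\lambda/d$, $\xi=(2-\theta)/4$ and $\zeta=(3-\theta)/6$. The affine functions $\xi,\zeta$ are linearly independent. Hence any $f\in\mathbb Q[\lambda]$ of degree at most $k$, with $k\ge1$, can be written as $\sum_{j=0}^kc_j\xi^j\zeta^{k-j}$. Choose a rational $\eta>0$ with $\eta^2\sum_jc_j^2\le1/4$.

Use a source, a sink, and coordinates $(j,i)$ for $0\le j\le k$ and $1\le i\le k$. The nonzero entries of $A$ are $\omega$ from the source to $(j,1)$, $1/2$ from $(j,i)$ to $(j,i+1)$, and $\eta c_j$ from $(j,k)$ to the sink. Define two diagonal matrices:

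| | source | $(j,i)$, $i\le j$ | $(j,i)$, $i>j$ | sink |
|---|---|---|---|---|
| $P_0$ | $(k+2)\omega^2$ | 1 | 1 | 1 |
| $P_d$ | $2(k+2)\omega^2$ | 3 | 2 | $1+\omega^2$ |

Set $B=R=I$, and define $Q_1,Q_2$ by

$$Q_1+\lambda Q_2=P_\lambda-A^\top P_\lambda(I+P_\lambda)^{-1}A,\qquad\lambda\in\{0,d\}.$$

Since $P_0\succ A^\top A$ and $P_d-P_0\succ A^\top A$, both $Q_1$ and $Q_2$ are positive definite. The closed loops $(I+P_\lambda)^{-1}A$ are nilpotent, so $P_0$ and $P_d$ are the stabilizing Riccati solutions.

Under (2), the mode with Laplacian eigenvalue $\lambda$ has closed loop

$$F_\lambda=\big((1-\theta)(I+P_0)^{-1}+\theta(I+P_d)^{-1}\big)A,$$

which is always nilpotent. The diagonal factor equals $\xi$ or $\zeta$ at $(j,i)$, according as $i\le j$ or $i>j$. At the sink it equals $(1-\theta)/2+O(\omega^{-2})$. Thus the source-to-sink entry of $F_\lambda^{k+1}$ is

$$\omega\eta2^{-k}(1-\theta)f(\lambda)+O(\omega^{-1}).$$

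The modal stage weight, including the input cost, has source entry $O(\omega^2)$ and sink entry $\theta\omega^2+O(1)$. Its other entries are $O(1)$. Responses from the source are $O(\omega)$, responses from other coordinates are $O(1)$, and no response enters the source. It follows that, uniformly on $\mathfrak G_\Delta$,

$$J(\mathcal G)=\omega^4\eta^24^{-k}\,\frac{\operatorname{Tr}\chi(\mathcal L)}N+O(\omega^2),\qquad\chi=\theta(1-\theta)^2f^2.\tag{10}$$

The decentralized gain $-I\otimes A$ costs $O(\omega^2)$ per agent. So (10) also holds for the gap.

The function $\chi$ must vanish at $0$ and $d$. We check that large connected models have few eigenvalues near these points. The eigenvalue $0$ is simple. By (8), $d$ is not an eigenvalue if $d\ge5$.

For $d=4$, suppose $\mathcal Lx=4x$. Along each strand, $(-1)^jx_j$ is affine in $j$. At a branch vertex where $|x|$ is largest among branch vertices, the eigenvalue equation then gives $2|x_0|\le6|x_0|/\ell_-$. Hence $x=0$.

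Finally, for $e\in\{0,d\}$, the nonzero eigenvalues of $\mathcal L-eI$ have modulus at most $2\Delta$, and their product is a nonzero integer. The fraction with modulus in $(0,\varepsilon)$ is therefore at most $\log(2\Delta)/\log(1/\varepsilon)$.

Take the Laplacian polynomial $p$ of Theorem 1 and an integer $c$ with $1\le c+p\le2c$ on $[0,2\Delta]$. Compute $\varepsilon>0$ so that, on large connected models, at most $N/(16c)$ eigenvalues lie at distance below $\varepsilon$ from $\{0,d\}$. By effective Weierstrass approximation, compute $f$ such that on $[0,2\Delta]$

$$\chi\le c+p+\tfrac18\ \text{ everywhere},\qquad \chi\ge c+p-\tfrac18\ \text{ at distance at least }\varepsilon\text{ from }\{0,d\}.$$

Then the supremum of $\operatorname{Tr}\chi(\mathcal L)/N$ over $\mathfrak G_\Delta$ is at least $c+3/4$ if the machine halts, and at most $c+1/8$ otherwise. Taking $\omega$ large in (10) completes the proof. ∎

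#### 5) Proof of Theorem 3

*Extracting the matrices.* The matrices $\mathcal W_\ell$ that count nonbacktracking walks are polynomials in $\mathcal A,\mathcal D$:

$$\mathcal W_1=\mathcal A,\quad\mathcal W_2=\mathcal A^2-\mathcal D,\quad\mathcal W_{\ell+1}=\mathcal W_\ell\mathcal A-\mathcal W_{\ell-1}(\mathcal D-I)\quad(\ell\ge2).$$

On a model, $(\mathcal D-2I)\mathcal W_{\ell_e}(\mathcal D-2I)$ is the matrix that joins the ends of each $e$-strand. For $1\le a\le g$, multiply these matrices around the cycle $C_{a*\cdots*}$, beginning with the edge $(2,*)$. Let $\hat X_a$ be the symmetric part of the product.

These polynomials define symmetric matrices on every graph in $\mathfrak G_\Delta$, with a computable norm bound $\kappa$. On the halting models, $\hat X_a$ equals $X_a$ on one common fiber and is zero elsewhere.

For symmetric $Y$, define

$$\Psi(Y)=\sum_a\|[\hat X_a,Y]\|_F^2+\sum_{\varphi\in\Phi}\|\varphi(\hat X)Y\|_F^2.$$

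*A uniform lower bound.* Suppose the machine does not halt, and let $P$ be an orthogonal projection. Telescoping each monomial gives

$$\|\varphi(P\hat XP)P-\varphi(\hat X)P\|_F=O\Big(\sum_a\|[\hat X_a,P]\|_F\Big).$$

Lemma 1(b), applied on the range of $P$, yields $\operatorname{Tr}P\le C\Psi(P)$ with $C$ computable.

Apply this to the spectral projections $P_\tau=\mathbf 1_{(\tau,\infty)}(Y^2)$, whose integral over $\tau>0$ is $Y^2$. In an eigenbasis of $Y$, with eigenvalues $y_i$, Cauchy–Schwarz gives

$$\int_0^\infty\|[\hat X_a,P_\tau]\|_F^2\,d\tau=\sum_{i,j}(\hat X_a)_{ij}^2|y_i^2-y_j^2|\le2\kappa\|Y\|_F\|[\hat X_a,Y]\|_F.$$

Hence $\|Y\|_F^2\le C\big(\Psi(Y)+2\kappa\|Y\|_F\sqrt{g\Psi(Y)}\big)$. So $\Psi(Y)\ge c\|Y\|_F^2$ for a computable $c>0$.

*Amplification.* On symmetric matrices, $\Psi$ is the quadratic form of the positive semidefinite operator

$$\mathcal S(Y)=\sum_a[\hat X_a,[\hat X_a,Y]]+\tfrac12(GY+YG),\qquad G=\sum_\varphi\varphi(\hat X)^\top\varphi(\hat X).$$

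Compute an integer $C'>c$ that bounds its norm on $\mathfrak G_\Delta$. Then $f_k=(\mathrm{Id}-\mathcal S/C')^k(I)$ is a rational polynomial in $\mathcal A,\mathcal D$. In the nonhalting case,

$$\|f_k\|_F^2/N\le(1-c/C')^{2k}\quad\text{on all of }\mathfrak G_\Delta.$$

In the halting case, let $P$ equal $E$ on the common fiber of a halting model, and zero elsewhere. Then $\mathcal S(P)=0$, so $\operatorname{Tr}(f_kP)=\operatorname{Tr}P$. By Cauchy–Schwarz, $\|f_k\|_F^2\ge\operatorname{Tr}P=N/(2N_0)$.

Choose $k$ large, and then $\omega$ large in (9). The two cases then have computable bounds on $W_\Delta$ whose ratio exceeds $\alpha^2$. A factor-$\alpha$ approximation would decide halting. ∎

#### 6) Proofs of the Corollaries

For Corollary 1(a), exhaustive search up to a computable size would approximate $W_\Delta$. For (b), suppose some enumerated bound is always at most $W_\Delta+1$. Enumerate graphs in parallel, and stop when an upper and a lower bound differ by at most two. Their midpoint contradicts Theorem 2. In the multiplicative case, stop when their ratio is at most a fixed integer greater than $\alpha$, and apply Theorem 3.

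For Corollary 2 we follow the semicomputability argument of [15]. Let $U(p)$ be the maximum of $\mathbb E[p(\mathcal A)_{oo}]$ over unimodular random graphs of degree at most three, with root $o$. Unimodularity is equivalent to invariance under reversal of a directed root edge [17, Proposition 2.2].

For each large radius, maximize the same expectation over distributions of rooted balls, subject to the reversal identities expressible at that radius. These are finite rational linear programs. By compactness, their values decrease to $U(p)$. Thus the condition $U(p)<1$ can be recognized in finite time whenever it holds.

For the polynomials of Theorem 1, halting implies $U(p)\ge1$. If every nonhalting machine had $U(p)<1$, nonhalting would be recursively enumerable. Hence some nonhalting machine has $U(p)\ge1$, and Theorem 1(b) finishes the proof. ∎

## Appendix B. Proof of Lemma 2

Let $U$ and $V$ be the head and tail incidence matrices, with rows indexed by directed edges. Let $\Pi$ reverse each edge. Let $\Theta$ be diagonal, with entry $t$ at branch vertices and $1$ elsewhere.

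The matrix $M=z(U\Theta V^\top-\Pi)$ assigns the prescribed factors to consecutive directed edges. Therefore

$$Z=\sum_{k\ge1}\frac{\operatorname{Tr}M^k}k=-\log\det(I-M).$$

We have $V^\top U=\mathcal A$, $V^\top\Pi U=\mathcal D$ and $(I+z\Pi)^{-1}=(I-z\Pi)/(1-z^2)$. The matrix determinant lemma gives

$$\det(I-M)=(1-z^2)^{|\mathcal E|-N}\det\Theta\,\det\big((1-z^2)\Theta^{-1}+z^2\mathcal D-z\mathcal A\big).$$

By the choice of $t$, the last matrix equals $(1+z^2)I-zH'$. Here $H'=\mathcal A$ in the adjacency case and $H'=2I-\mathcal L$ in the Laplacian case. Consequently,

$$Z=-\operatorname{Tr}\log\big((1+z^2)I-zH'\big)-(|\mathcal E|-N)\log\big((1-z^2)t^2\big).$$

Since $N=\operatorname{Tr}I$ and $2|\mathcal E|=\operatorname{Tr}\mathcal A^2=\operatorname{Tr}\mathcal L$, every coefficient has the stated form. ∎
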